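\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Higher-order majorization-minimization on linear models:\\ the optimal rate is $k^{-3(p+1)/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods that use derivatives up to order $p$ can minimize a smooth convex function at the rate $k^{-(3p+1)/2}$, and on general functions this cannot be improved. However, the finite sums to which they are applied are usually linear models, in which each term is a loss evaluated at one or a few linear forms. We prove that on these problems the optimal dimension-free rate is $k^{-3(p+1)/2}$, faster by a full power of $k$. For Newton-type methods this gives $k^{-9/2}$ in place of $k^{-7/2}$. The rate does not depend on the number of terms. It is attained by a deterministic algorithm that needs only the derivatives of the sum and is not told the data vectors. More generally, we accelerate arbitrary higher-order surrogates, including those for constrained and nonsmooth problems, and show that the Lipschitz constant in the classical rate can be replaced by a width of the approximation error. Under a moment condition on the data this yields the rate $k^{-(2p+1)}$. For linear models, and for every prescribed decay of the widths, we prove lower bounds that match up to a factor depending only on $p$.
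\end{abstract}

\section{Introduction}
Many problems in regression and classification have the form
\begin{equation}\label{eq:intro}
\min_{x\in\X}\; f(x)=\frac1N\sum_{i=1}^N\phi_i(a_i^Tx)+\psi(x),
\end{equation}
where the $a_i$ are data vectors, the $\phi_i$ are losses, $\psi$ is a simple regularizer and $f$ is convex. We call such problems \emph{linear models}. They are the standard application of Newton and tensor methods, but the complexity theory of these methods does not use their form. If the $p$th derivative of the smooth part is $L_p$-Lipschitz and a solution lies within distance $R$ of the starting point, then $k$ iterations give an error $\mathcal O(L_pR^{p+1}/k^{(3p+1)/2})$ \cite{MS,Gas,KG,CHJJS}. This is optimal for general convex functions \cite{ASS,Nes,GKNS}. For \eqref{eq:intro}, one usually bounds $L_p$ by the average of the constants of the terms,
\begin{equation}\label{eq:Lam1}
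\Lambda=\frac1N\sum_{i=1}^N L_i\|a_i\|^{p+1},
\end{equation}
where $L_i$ is the Lipschitz constant of $\phi_i^{(p)}$. We determine the best rate that can be guaranteed in terms of $\Lambda$ and $R$.

\medskip
\noindent\textbf{Related work}. Our starting point is the work of Lupu and Necoara \cite{LN}. Building on \cite{Mai,NL}, they introduced higher-order surrogates for finite sums and a minibatch algorithm, SHOM, which they implemented for linear models. They stress that a function has one Taylor expansion but many surrogates, and one of their examples measures the error by a multilinear form adapted to each term. Their rates nevertheless depend on the surrogate only through Euclidean Lipschitz constants. This leaves open whether the shape of the error can change the order of convergence. Later second-order methods for convex finite sums reach accuracy $\epsilon$ with $\tilde{\mathcal O}(N+N^{6/7}\epsilon^{-2/7})$ evaluations of terms under average smoothness \cite{TK}, and with $\tilde{\mathcal O}(N+N^{5/7}\epsilon^{-2/7})$ when every term is smooth and convex \cite{ZCLZ}. These bounds improve the dependence on $N$ and keep the exponent $2/7$ of the general theory.

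\medskip
\noindent Faster rates are known in other settings. For the logistic loss, whose third derivative is bounded by its second, the dependence on $1/\epsilon$ is polylogarithmic \cite{ball}; our results do not improve on this. That condition excludes losses whose curvature vanishes somewhere, such as powers of the hinge loss. For least squares, gradient methods benefit from a bound on the trace of the Hessian \cite{Liu}. For bilinear games, Karmarkar, O'Carroll and Sidford \cite{KOS} exploit a bound on the Frobenius norm. They act as if the matrix were small and remove a large component whenever a step shows otherwise, and our metric update follows this principle. Mart\'inez-Rubio, Bullins, Guzm\'an and Molina \cite{MBGM} and Loginov et al.\ \cite{Log} obtain rates that are optimal up to logarithms when the domain and the smoothness are described by two different, known $\ell_q$ norms; \cite{Log} also covers higher orders. As in these works, we couple descent steps with centers of nested convex sets. Our center is a regularized version of that in the method of inscribed ellipsoids \cite{TKE}.

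\medskip
\noindent\textbf{Contributions}. We give an algorithm that, on every convex linear model, satisfies
\[
f(x_k)-f^*\le C_p\,\frac{\Lambda R^{p+1}}{k^{3(p+1)/2}},
\]
where $C_p$ depends only on $p$ (Theorem \ref{th:linear}). Each iteration solves one regularized Taylor subproblem. Thus $\mathcal O(\epsilon^{-2/9})$ cubic Newton steps suffice instead of $\mathcal O(\epsilon^{-2/7})$, and $\mathcal O(\epsilon^{-1/6})$ third-order steps instead of $\mathcal O(\epsilon^{-1/5})$, for any number of terms and variables. We prove that the bound is optimal among methods that evaluate derivatives at feasible points, even if they are randomized and see each term separately. No batch size gives a better bound per epoch that is uniform in $N$ (Theorem \ref{th:lower}). To our knowledge, these are the first bounds showing that for $p\ge2$ the form \eqref{eq:intro} alone changes the optimal exponent.

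\medskip
\noindent The upper bound is a case of a result on general surrogates (Theorem \ref{th:main}). We measure the error of a surrogate by a seminorm and attach to it a nonincreasing sequence of widths $\omega_k$. Our \emph{width-adaptive higher-order majorization-minimization} algorithm (WHOM) converges at the rate $(\omega_kR)^{p+1}/k^{(3p+1)/2}$ without knowing the seminorm or its widths. This rate is optimal for every prescribed decay of the widths (Corollary \ref{cor:profile}). The main difficulty is that the directions in which the surrogate is poor are unknown, and that the objective is not quadratic along them. We find these directions by space dilation and optimize along them by cutting planes. A single determinant controls the cost of both, so that no logarithmic factor is lost.

\medskip
\noindent\textbf{Content}. Section 2 defines the widths and Section 3 presents the algorithm. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 describes the work done in one iteration.

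\section{Notations and generalities}
We write $\|\cdot\|$ for the Euclidean norm on $\R^n$ and for the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. A matrix $B\succ0$ defines the norm $\|v\|_B=\ip{Bv}{v}^{1/2}$, whose dual is $\|\cdot\|_{B^{-1}}$. The order $p\ge1$ is an integer, and $C_p,c_p$ are positive constants that depend only on $p$. The Taylor polynomial of degree $p$ of a function $\phi$ at $w$ is $T_p^\phi(\cdot;w)$. If the $p$th derivative of $\phi$ is $L$-Lipschitz, then (see \cite{Nes})
\begin{equation}\label{eq:taylor}
\|\nabla\phi(y)-\nabla T_p^\phi(y;w)\|\le\frac{L}{p!}\|y-w\|^p.
\end{equation}
The next definition measures how large a seminorm can be in many directions at once.

\begin{definition}\label{def:width}
The $m$th \emph{width} of a seminorm $H$ on $\R^n$ is
\[
\omega_m=\max\Big\{\min_{1\le j\le m}H(u_j)\;:\;\sum_{j=1}^m u_ju_j^T\preceq I\Big\}.
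\]
A \emph{profile} is a positive nonincreasing sequence $(\Omega_m)_{m\ge1}$ with $\Omega_{2m}\ge\Omega_m/\sqrt2$ for all $m$. We say that $H$ \emph{has profile} $\Omega$ if $\omega_m\le\Omega_m$ for all $m$.
\end{definition}

\noindent Orthonormal systems are admissible in this maximum, and every admissible system has $\|u_j\|\le1$. Also $H(v)\le\omega_1\|v\|$ for all $v$. The widths of a nonzero seminorm form a profile themselves. Indeed, dropping a vector shows that $\omega_{m+1}\le\omega_m$, and replacing each $u_j$ by two copies of $u_j/\sqrt2$ shows that $\omega_{2m}\ge\omega_m/\sqrt2$. The norm $c\|\cdot\|$ has the constant profile $c$, whereas the seminorms arising from linear models have decaying profiles.

\begin{example}\label{ex:ridge}
Given matrices $A_i\in\R^{r_i\times n}$ and numbers $L_i\ge0$, define a seminorm $H$ and choose $\Lambda>0$ as follows:
\begin{equation}\label{eq:H}
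H(v)^{p+1}=\frac1{p!\,N}\sum_{i=1}^NL_i\|A_iv\|^{p+1},\qquad
\Lambda\ge\frac1N\sum_{i=1}^NL_i\|A_i\|^{p-1}\|A_i\|_F^2 .
\end{equation}
If $\sum_ju_ju_j^T\preceq I$, then
\[
\sum_j\|A_iu_j\|^{p+1}\le\|A_i\|^{p-1}\sum_j\|A_iu_j\|^2\le\|A_i\|^{p-1}\|A_i\|_F^2 .
\]
Hence $\sum_jH(u_j)^{p+1}\le\Lambda/p!$, and $H$ has the profile $\Omega_m=(\Lambda/(p!\,m))^{1/(p+1)}$. When $A_i=a_i^T$, we can take $\Lambda$ as in \eqref{eq:Lam1}. \qed
\end{example}

\begin{example}\label{ex:moment}
In Example \ref{ex:ridge}, let $A_i=a_i^T$ and $L_i\le L$, and put $\Sigma=\frac1N\sum_ia_ia_i^T$. Suppose that for some $\kappa>0$
\begin{equation}\label{eq:moment}
\frac1N\sum_{i=1}^N|a_i^Tv|^{p+1}\le\kappa\,\ip{\Sigma v}{v}^{(p+1)/2}\qquad\forall v\in\R^n.
\end{equation}
Admissible systems satisfy $\sum_j\ip{\Sigma u_j}{u_j}\le\tr\Sigma$. Hence $H$ has the profile $\Omega_m=(\kappa L/p!)^{1/(p+1)}(\tr\Sigma/m)^{1/2}$. \qed
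\end{example}

\section{Width-adaptive higher-order majorization-minimization}
We study the problem
\begin{equation}\label{eq:prob}
f^*=\min_{x\in\X}f(x),
\end{equation}
where $f:\R^n\to\R$ is convex, possibly nonsmooth, and $\X$ is closed and convex. We are given $x_0\in\X$ and $R>0$ such that some minimizer $x^*$ satisfies $\|x^*-x_0\|\le R$. The algorithm accesses $f$ through models of the following kind.

\begin{definition}\label{def:model}
A family of functions $g(\cdot;w):\R^n\to\R$, $w\in\X$, is a \emph{model of $f$ of order $p$ with error seminorm $H$} if for every $w\in\X$:
\begin{enumerate}
\item[(i)] there is a constant $c$ such that $g(y;w)\ge-c(1+\|y\|^p)$ for all $y\in\X$;
\item[(ii)] the error $h(\cdot;w)=g(\cdot;w)-f$ is differentiable and
\begin{equation}\label{eq:model}
|\ip{\nabla h(y;w)}{v}|\le H(y-w)^p\,H(v)\qquad\forall y\in\X,\ v\in\R^n.
\end{equation}
\end{enumerate}
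\end{definition}

\noindent Condition (i) serves only to make the subproblems solvable. It holds whenever $g$ majorizes $f$.

\begin{example}\label{ex:LN}
(\emph{higher-order surrogates}). Take a surrogate in the sense of \cite[Definition 3.1]{LN}, with all terms expanded at the same point $w$. That is, $g(\cdot;w)\ge f$ on $\X$, the $p$th derivative of $h(\cdot;w)$ is $L_p^h$-Lipschitz, and its derivatives of orders $0,\dots,p$ vanish at $w$. By \eqref{eq:taylor}, this is a model with $H=(L_p^h/p!)^{1/(p+1)}\|\cdot\|$. \qed
\end{example}

\begin{example}\label{ex:taylor}
(\emph{Taylor polynomial of a linear model}). From now on, a linear model is a convex function
\begin{equation}\label{eq:linear}
f=F+\psi,\qquad F(x)=\frac1N\sum_{i=1}^N\phi_i(A_ix),
\end{equation}
where $\psi$ is convex and the $p$th derivative of $\phi_i:\R^{r_i}\to\R$ is $L_i$-Lipschitz. The individual losses need not be convex. Let $g(y;w)=T_p^F(y;w)+\psi(y)$, which satisfies (i). With $H$ as in \eqref{eq:H}, inequality \eqref{eq:taylor} for each $\phi_i$ and H\"older's inequality give
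\[
|\ip{\nabla h(y;w)}{v}|\le\frac1{p!\,N}\sum_{i=1}^NL_i\|A_i(y-w)\|^p\|A_iv\|\le H(y-w)^pH(v).
\]
This model is built from the derivatives of $F$ alone, without access to the $A_i$. \qed
\end{example}

\begin{example}\label{ex:convex}
(\emph{convex majorizer of a linear model}). If the $A_i$ are available, we can add $\frac{p}{(p+1)!\,N}\sum_iL_i\|A_i(y-w)\|^{p+1}$ to the previous model. The result majorizes $f$, and the same computation shows that it has error seminorm $(p+1)^{1/(p+1)}H$. If the $\phi_i$ are convex, then so is this model, because $T_p^{\phi_i}(\cdot;s)+\frac{pL_i}{(p+1)!}\|\cdot-s\|^{p+1}$ is convex for every $s$ \cite{Nes}. \qed
\end{example}

\noindent The algorithm uses two operations. The first is a \emph{step} from a pair $(w,B)$, where $w\in\X$ and $B\succ0$. It computes a stationary point $y$ of
\begin{equation}\label{eq:sub}
\min_{y\in\X}\;g(y;w)+\frac2{p+1}\|y-w\|_B^{p+1},
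\end{equation}
that is, a point of $\X$ at which all directional derivatives towards points of $\X$ are nonnegative. By (i) a minimizer exists, but any stationary point will do. The step returns $y$ and the vectors
\begin{equation}\label{eq:dexi}
d=y-w,\qquad e=\nabla h(y;w),\qquad \xi=-e-2\|d\|_B^{p-1}Bd .
\end{equation}
The second operation computes the \emph{center} of a list of cuts $(\xi_j,z_j)$, $j=1,\dots,\nu$, at a scale $\sigma>0$. The center is the point $z$ in a solution of
\begin{equation}\label{eq:center}
\begin{aligned}
\min_{z\in\X,\;Q\succ0}\quad&\Phi(z,Q):=\frac{\|z-x_0\|^2}{\sigma^2}+\tr Q-\log\det Q-n\\
\text{s.t.}\quad&\ip{\xi_j}{z-z_j}+\sigma\|\xi_j\|_Q\le0,\qquad j=1,\dots,\nu .
\end{aligned}
\end{equation}
The constraints say that the ellipsoid $\{z+\sigma Q^{1/2}u:\|u\|\le1\}$ lies in each halfspace $\ip{\xi_j}{\cdot-z_j}\le0$. The problem is convex in $(z,Q^{1/2})$. Since $\Phi$ has compact sublevel sets, a solution exists whenever the problem is feasible. For the empty list the solution is $(x_0,I)$, with value $0$.

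\begin{center}
\framebox{\parbox{0.93\textwidth}{
\begin{center}\textbf{WHOM algorithm}\end{center}
Given $x_0$, $R$, $p$ and $\eta_0>0$, take a step from $(x_0,\eta_0^2I)$. Set $x=y$, $m=1$ and $\epsilon=\epsilon_0:=\frac12(R\|\xi\|+\ip{\xi}{d})$. If $\epsilon_0=0$, stop. Otherwise run stages as follows.

\medskip
At the start of a stage, empty the list of cuts and set
\[
z=x_0,\qquad\sigma=\frac R{\sqrt m},\qquad
\eta=\frac1{12R}\Big(\frac{\epsilon\, m^{(3p+1)/2}}2\Big)^{\frac1{p+1}},\qquad B=\eta^2I .
\]
Then repeatedly take a step from $(w,B)$, where $w=x+(z-x)/m$, and apply the first rule that fits:
\begin{enumerate}
\item[1.] \emph{Descent.} If $f(y)\le f(x)-\epsilon/(2m)$, set $x=y$.
\item[2.] \emph{Dilation.} If $\|e\|_{B^{-1}}>\|d\|_B^p$, put $v=B^{-1}e$ and update
\[
B^{-1}\leftarrow B^{-1}-\frac14\Big(\frac{dd^T}{\|d\|_B^2}+\frac{vv^T}{\|v\|_B^2}\Big).
\]
If this is the $m$th dilation of the stage, double $m$ and start a new stage.
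\item[3.] \emph{Cut.} Otherwise append $(\xi,z)$ to the list. If $\xi=0$, or \eqref{eq:center} is infeasible, or the list has $28m$ cuts, halve $\epsilon$ and start a new stage. If not, replace $z$ by the center of the list.
\end{enumerate}}}
\end{center}

\noindent Each step, including the initial one, counts as one iteration, and $x_k$ denotes the value of $x$ after $k$ iterations. All the points $x,y,z,w$ lie in $\X$, and $f(x_k)$ is nonincreasing for $k\ge1$. Rule 2 is a space dilation in the sense of Shor \cite{Shor}. The algorithm never uses $H$.

\section{Convex convergence analysis}
Throughout this section, $g$ is a model of order $p$ whose error seminorm $H$ has profile $\Omega$. We set
\begin{equation}\label{eq:E}
E(m)=\frac{2\,(24\,\Omega_mR)^{p+1}}{m^{(3p+1)/2}},\qquad\text{so that}\qquad E(2m)\ge2^{-(2p+1)}E(m).
\end{equation}
Note that $E$ is decreasing. We first record what a step provides.

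\begin{lemma}\label{lm:step}
Every step satisfies
\begin{equation}\label{eq:subgrad}
f(u)\ge f(y)+\ip{\xi}{u-y}\qquad\forall u\in\X .
\end{equation}
If moreover $\|e\|_{B^{-1}}\le\rho^p$, where $\rho=\|d\|_B$, then
\begin{equation}\label{eq:good}
\|\xi\|_{B^{-1}}\le3\rho^p,\qquad-\ip{\xi}{d}\ge\rho^{p+1}.
\end{equation}
\end{lemma}

\begin{proof}
The objective of \eqref{eq:sub} is $f$ plus a differentiable function whose gradient at $y$ is $-\xi$. By stationarity, the directional derivative of $f$ at $y$ along $u-y$ is at least $\ip{\xi}{u-y}$. By convexity it is at most $f(u)-f(y)$, which proves \eqref{eq:subgrad}. From \eqref{eq:dexi} we get $\|\xi\|_{B^{-1}}\le\|e\|_{B^{-1}}+2\rho^p$ and $-\ip{\xi}{d}=\ip{e}{d}+2\rho^{p+1}$. Since $|\ip{e}{d}|\le\|e\|_{B^{-1}}\rho$, this gives \eqref{eq:good}.
\end{proof}

\noindent Next we show that many dilations can occur only if the width is large.

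\begin{lemma}\label{lm:dil}
A dilation is well defined and produces a matrix $B_+\succeq B$ with $\det B_+\le2\det B$. If a stage with parameters $(\epsilon,m)$ makes $m$ dilations, then $\epsilon<E(m)$.
\end{lemma}

\begin{proof}
In a dilation $e\ne0$, so $v\ne0$. By the test in rule 2 and by \eqref{eq:model},
\begin{equation}\label{eq:guilty}
\|d\|_B^p\,\|v\|_B<\|e\|_{B^{-1}}\|v\|_B=\ip{e}{v}\le H(d)^pH(v).
\end{equation}
In particular $d\neq0$. We have $B^{1/2}B_+^{-1}B^{1/2}=I-W$, where $W\succeq0$ and $\tr W=1/2$. Therefore $0\prec I-W\preceq I$ and $\det(I-W)\ge1-\tr W=1/2$. This proves the first claim.

By \eqref{eq:guilty}, at least one of the vectors $d/\|d\|_B$ and $v/\|v\|_B$ has seminorm larger than $1$. Let $\hat u_j$ be such a vector for the $j$th dilation of the stage. The matrix $B^{-1}$ starts at $\eta^{-2}I$, loses at least $\frac14\hat u_j\hat u_j^T$ in that dilation, and stays positive definite. Hence the vectors $u_j=\eta\hat u_j/2$ satisfy $\sum_{j=1}^mu_ju_j^T\preceq I$ and $H(u_j)>\eta/2$. It follows that $\eta<2\omega_m\le2\Omega_m$. By the definition of $\eta$, this is the inequality $\epsilon<E(m)$.
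\end{proof}

\noindent The following lemma bounds the number of cuts by a determinant, with no explicit dependence on the dimension. Determinants of this kind are familiar from online learning \cite{CCG,KN}. The first half of the proof is the analogue for \eqref{eq:center} of the volume reduction in \cite{TKE}.

\begin{lemma}\label{lm:center}
Let $(\xi_j,z_j)$, $j=1,\dots,\nu$, be cuts such that each $z_j$ is the center of the preceding ones. Suppose that $\delta_j:=\ip{\xi_j}{z_j-x^*}>0$ for all $j$. Then \eqref{eq:center} is feasible and
\begin{equation}\label{eq:cuts}
\frac\nu8\le\frac{R^2}{\sigma^2}+\log\det\Big(I+\sigma^2\sum_{j=1}^\nu\frac{\xi_j\xi_j^T}{\delta_j^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
All $\xi_j$ are nonzero, since $\delta_j>0$. We first show that each cut raises the optimal value of \eqref{eq:center} by at least $1/8$. Let $(\bar z,\bar Q)$ be optimal for an initial part of the list. Change variables by
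\[
z=\bar z+\sigma\bar Q^{1/2}u,\qquad Q=\bar Q^{1/2}M^2\bar Q^{1/2},\qquad M\succ0 .
\]
This is a bijection, and $(u,M)$ ranges over a convex set. Up to an additive constant, the objective becomes
\[
\big\|(\bar z-x_0)/\sigma+\bar Q^{1/2}u\big\|^2+\|M\bar Q^{1/2}\|_F^2-2\log\det M .
\]
With the unit vectors $b_j=\bar Q^{1/2}\xi_j/\|\xi_j\|_{\bar Q}$ and suitable numbers $t_j\ge1$, the constraints become
\[
\pi_j(u,M):=t_j-\ip{b_j}{u}-\|Mb_j\|\ge0 .
\]
This problem is convex, $(0,I)$ solves it, and $(0,I/2)$ satisfies all the inequalities strictly. Hence there are multipliers $c_j\ge0$, which vanish unless $t_j=1$, such that $(0,I)$ minimizes $\mathcal L=\Phi-2\sum_jc_j\pi_j$. The derivative of $\mathcal L$ with respect to $M$ vanishes there, so
\begin{equation}\label{eq:john}
\bar Q+\sum_jc_jb_jb_j^T=I .
\end{equation}
Let $D(M)=\tr M-n-\log\det M\ge0$ and $\Psi(u,M)=\|u\|_{\bar Q}^2+2D(M)$. The function $\mathcal L-\Psi$ is convex, and both $\Psi$ and its gradient vanish at $(0,I)$. Thus $(0,I)$ also minimizes $\mathcal L-\Psi$. Consequently, at any feasible $(u,M)$ the excess $\Gamma$ of $\Phi$ over its optimal value satisfies
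\begin{equation}\label{eq:Gamma}
\Gamma\ge\|u\|_{\bar Q}^2+2D(M)+2\sum_jc_j\pi_j .
\end{equation}

Now let $(u,M)$ also satisfy the next cut, which passes through $\bar z$, and suppose that $\Gamma<1/8$. Every eigenvalue $\lambda$ of $M$ then has $\lambda-1-\log\lambda<1/16$, so $\lambda\in(1/2,2)$. On this interval $(\lambda-1)^2\le4(\lambda-1-\log\lambda)$, whence $\|M-I\|_F^2\le4D(M)$. The new cut reads $\ip{b}{u}+\|Mb\|\le0$ for a unit vector $b$, and therefore
\begin{equation}\label{eq:ularge}
\|u\|\ge\|Mb\|>1/2 .
\end{equation}
For an index $j$ with $c_j>0$, put $\alpha_j=|\ip{b_j}{u}|$ and $\beta_j=\|(M-I)b_j\|$. Since $\ip{b_j}{u}=1-\|Mb_j\|-\pi_j$, we have $\alpha_j\le\pi_j+\beta_j$. Multiplying by $\alpha_j\le\|u\|$ and using $2\alpha_j\beta_j\le\alpha_j^2+\beta_j^2$ gives $\alpha_j^2\le2\|u\|\pi_j+\beta_j^2$. By \eqref{eq:john}, we also have $\sum_jc_j\beta_j^2\le\|M-I\|_F^2$. Using \eqref{eq:john} again and then \eqref{eq:Gamma}, we get
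\[
\|u\|^2=\|u\|_{\bar Q}^2+\sum_jc_j\alpha_j^2
\le\|u\|_{\bar Q}^2+2\|u\|\sum_jc_j\pi_j+4D(M)\le\max\{2,\|u\|\}\,\Gamma .
\]
As $\Gamma<1/8$, this forces $\|u\|<1/2$, contradicting \eqref{eq:ularge}. Hence the optimal value with all $\nu$ cuts is at least $\nu/8$.

For the upper bound, take $z=x^*$ and $Q=(I+\sigma^2\sum_j\xi_j\xi_j^T/\delta_j^2)^{-1}$. From $\sigma^2\xi_j\xi_j^T/\delta_j^2\preceq Q^{-1}$ we obtain $\sigma\|\xi_j\|_Q\le\delta_j$, so this pair is feasible. Since $\tr Q\le n$, its value is at most the right-hand side of \eqref{eq:cuts}.
\end{proof}

\noindent We can now analyze one stage.

\begin{lemma}\label{lm:stage}
Suppose that a stage with parameters $(\epsilon,m)$ starts with $f(x)-f^*\le2\epsilon$. Then it has at most $33m$ iterations. If it ends by rule 3, then $f(x)-f^*\le\epsilon$ at its end.
\end{lemma}

\begin{proof}
Each descent lowers $f(x)$ by at least $\epsilon/(2m)$, so there are at most $4m$ descents. There are also at most $m$ dilations and $28m$ cuts. This proves the first claim.

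Suppose that the stage ends by rule 3 with $f(x)-f^*>\epsilon$. Then this inequality holds throughout the stage. Consider an iteration that makes a cut, and put $\rho=\|d\|_B$ and $l(u)=f(y)+\ip{\xi}{u-y}$. Rules 1 and 2 did not apply, so \eqref{eq:good} holds and
\[
l(w)=f(y)-\ip{\xi}{d}>f(x)-\frac\epsilon{2m}+\rho^{p+1}.
\]
Since $l$ is affine, $l(z)=m\,l(w)-(m-1)\,l(x)$. By \eqref{eq:subgrad}, $l(x)\le f(x)$ and $l(x^*)\le f^*$. Hence
\[
\delta:=\ip{\xi}{z-x^*}=l(z)-l(x^*)>f(x)-f^*-\frac\epsilon2+m\rho^{p+1}>\frac\epsilon2+m\rho^{p+1}>0.
\]
A sum of two nonnegative numbers is at least any weighted geometric mean of them. By the definitions of $\sigma$ and $\eta$ and by \eqref{eq:good}, we obtain
\begin{equation}\label{eq:margin}
\delta\ge\Big(\frac{\epsilon\, m^p}2\Big)^{\frac1{p+1}}\rho^p=12\,\sigma\eta\,\rho^p\ge4\,\sigma\eta\,\|\xi\|_{B^{-1}} .
\end{equation}
Thus every cut of the stage has $\xi\ne0$, and Lemma \ref{lm:center} applies. In particular \eqref{eq:center} stays feasible, so the stage ended with $\nu=28m$ cuts.

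Let $B$ now be the last matrix of the stage. By Lemma \ref{lm:dil} it dominates all the earlier ones, so \eqref{eq:margin} holds with this $B$ for every cut. Also $B\succeq\eta^2I$ and $\log\det(B/\eta^2)\le m\log2$. Put $Z=\sigma^2\sum_j\xi_j\xi_j^T/\delta_j^2$. Using $\log\det(I+W)\le\tr W$ for $W\succeq0$, we get
\[
\log\det(I+Z)\le\log\det(B/\eta^2+Z)\le\log\det(B/\eta^2)+\eta^2\tr(B^{-1}Z)\le m\log2+\frac\nu{16}.
\]
Since $R^2/\sigma^2=m$, inequality \eqref{eq:cuts} gives $\nu\le16(1+\log2)\,m<28m$, a contradiction.
\end{proof}

\begin{theorem}\label{th:main}
Let $f$ be convex and let $g$ be a model of order $p$ whose error seminorm has profile $\Omega$. Run WHOM with any $\eta_0>0$, and put $\ell=\log_2\max\{1,\epsilon_0/E(1)\}$. Then for every integer $s\ge1$
\begin{equation}\label{eq:main1}
f(x_k)-f^*\le\frac{4\,(24\,\Omega_sR)^{p+1}}{s^{(3p+1)/2}}\qquad\forall k\ge264(2p+1)s+33\ell .
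\end{equation}
If $\eta_0=\Omega_1$, then $\ell=0$ and
\begin{equation}\label{eq:main2}
f(x_k)-f^*\le C_p\,\frac{(\Omega_kR)^{p+1}}{k^{(3p+1)/2}}\qquad\forall k\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:subgrad}, the initial step satisfies
\[
f(y)-f^*\le\ip{\xi}{y-x^*}=\ip{\xi}{x_0-x^*}+\ip{\xi}{d}\le2\epsilon_0 .
\]
If $\epsilon_0=0$, the algorithm stops at a minimizer. Otherwise, Lemma \ref{lm:stage} shows by induction that every stage starts with $f(x)-f^*\le2\epsilon$ and has at most $33m$ iterations.

Choose the integer $J$ with $s\le2^J\le2s-1$, and call a stage \emph{early} if its $\epsilon$ is at least $E(2^J)$. The early stages form an initial part of the run. By Lemma \ref{lm:dil}, any stage with $m=2^j$ and $j\ge1$ has $\epsilon<E(2^{j-1})$. Hence the early stages have $m\le2^J$. Between consecutive stages with the same $m$, the parameter $\epsilon$ is halved. For $1\le j\le J$, the early stages with $m=2^j$ have $\epsilon\in[E(2^J),E(2^{j-1}))$, so by \eqref{eq:E} there are at most $(2p+1)(J-j+1)$ of them. Those with $m=1$ have $\epsilon\in[E(2^J),\epsilon_0]$, so there are at most $(2p+1)(J+1)+\ell$ of them. The number of iterations up to the end of the early stages is therefore at most
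\[
1+33\ell+33(2p+1)\sum_{j=0}^J2^j(J-j+1)\le1+33\ell+132(2p+1)2^J\le264(2p+1)s+33\ell .
\]
After that, $f(x)-f^*\le2\epsilon<2E(2^J)\le2E(s)$. This proves \eqref{eq:main1}.

Now let $\eta_0=\Omega_1$. In the initial step $H\le\|\cdot\|_B$, so \eqref{eq:model} gives $\|e\|_{B^{-1}}\le\rho^p$ with $\rho=\|d\|_B$. By \eqref{eq:good},
\[
2\epsilon_0\le\rho^p(3\Omega_1R-\rho)\le(3\Omega_1R)^{p+1}\le E(1),
\]
and thus $\ell=0$. Given $k\ge1$, let $s=\max\{1,\lfloor k/(264(2p+1))\rfloor\}$. Then $f(x_k)-f^*\le2E(s)$, by \eqref{eq:main1} if $k\ge264(2p+1)$ and by the last display otherwise. Finally, $k\le528(2p+1)s$, so \eqref{eq:E} gives $E(s)\le C_pE(k)$. This proves \eqref{eq:main2}.
\end{proof}

\noindent Since WHOM does not use $H$, the bound \eqref{eq:main1} holds for all error seminorms of the model at once. In particular, one may take $\Omega_m=\omega_m$ for any nonzero one. For the surrogates of Example \ref{ex:LN} we obtain the rate $L_p^hR^{p+1}/k^{(3p+1)/2}$.

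\subsection{Convergence rates for linear models}
Inserting the profiles of Examples \ref{ex:ridge} and \ref{ex:moment} in \eqref{eq:main2} gives our main upper bound.

\begin{theorem}\label{th:linear}
Let $f$ be a linear model \eqref{eq:linear} and let $\Lambda$ satisfy \eqref{eq:H}. Then WHOM with the Taylor model of Example \ref{ex:taylor} and $\eta_0=(\Lambda/p!)^{1/(p+1)}$ satisfies
\[
f(x_k)-f^*\le C_p\,\frac{\Lambda R^{p+1}}{k^{3(p+1)/2}}\qquad\forall k\ge1 .
\]
Under the assumptions of Example \ref{ex:moment}, and with $\eta_0$ equal to the value $\Omega_1$ given there,
\[
f(x_k)-f^*\le C_p\,\frac{\kappa L\,(\tr\Sigma)^{(p+1)/2}R^{p+1}}{k^{2p+1}}\qquad\forall k\ge1 .
\]
Both bounds also hold for the model of Example \ref{ex:convex}, with $\eta_0$ multiplied by $(p+1)^{1/(p+1)}$.
\end{theorem}

\begin{remark}
By \eqref{eq:main1}, a different choice of $\eta_0$ adds only a number of iterations that is independent of the accuracy. If the $p$th derivative of $F$ is $L_p$-Lipschitz, then $(L_p/p!)^{1/(p+1)}\|\cdot\|$ is another error seminorm of the Taylor model. A single run therefore converges at the rate $\min\{L_p,\Lambda/k\}\,R^{p+1}/k^{(3p+1)/2}$. Up to constants, this matches the optimal tensor methods \cite{KG,CHJJS} and improves on their bound once $k$ exceeds $\Lambda/L_p$. For $p=2$ the rates are $k^{-7/2}$ for general functions, $k^{-9/2}$ for linear models, and $k^{-5}$ under \eqref{eq:moment}. \qed
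\end{remark}

\noindent For uniformly convex objectives, the fast local rates in \cite[Section 5]{LN} apply only close to the solution. The next result bounds the time needed to get there. For $p=q=2$ its exponent is $2/9$, whereas $2/7$ is necessary for general functions \cite{ASS}.

\begin{corollary}
Let $f$ be a linear model with $f(x)-f^*\ge\frac\mu q\|x-x^*\|^q$ on $\X$, where $\mu>0$ and $2\le q<p+1$. Put $\chi=\Lambda R^{p+1-q}/\mu$ and fix $c\in(0,\chi)$. With restarts, WHOM finds a point with $\Lambda\|x-x^*\|^{p+1-q}/\mu\le c$ in $\mathcal O(\chi^{2/(3p+3)})$ iterations. The implied constant depends only on $p$, $q$ and $c$.
\end{corollary}

\begin{proof}
Put $R_j=2^{-j}R$ and $\chi_j=2^{-j(p+1-q)}\chi$. Start from a point within distance $R_j$ of $x^*$. By Theorem \ref{th:linear}, after $\lceil(C_p\,q\,2^q\chi_j)^{2/(3p+3)}\rceil$ iterations the error is at most $\frac\mu qR_{j+1}^q$, so the distance to $x^*$ is at most $R_{j+1}$. We restart only while $\chi_j>c$. The $j$th run then costs $\mathcal O(\chi_j^{2/(3p+3)})$ iterations, and these bounds form a geometric series.
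\end{proof}

\noindent For Lipschitz losses, the batch size can also be made independent of $N$.

\begin{corollary}\label{cor:batch}
In \eqref{eq:intro}, let the $\phi_i$ be convex and $G$-Lipschitz, with $L_i\le L$ and $\|a_i\|\le1$. Let $\X$ lie in the ball of radius $R$ around $x_0$. Draw $\tau$ indices independently and uniformly, and let $\hat f$ be the average of their losses plus $\psi$. Then WHOM, applied to $\hat f$ as in Theorem \ref{th:linear} with $\Lambda=L$, satisfies
\[
\mathbb E[f(x_k)]-f^*\le C_p\,\frac{LR^{p+1}}{k^{3(p+1)/2}}+\frac{2GR}{\sqrt\tau}.
\]
\end{corollary}

\begin{proof}
Since $\mathbb E[\hat f(x^*)]=f^*$, the left-hand side is at most $\mathbb E[\hat f(x_k)-\min_\X\hat f]+\mathbb E[\sup_\X(f-\hat f)]$. Theorem \ref{th:linear} bounds the first term. By symmetrization and contraction, the second is at most $2G$ times the Rademacher complexity of the linear forms on a ball of radius $R$, which is at most $R/\sqrt\tau$ \cite[Lemmas 26.2, 26.9 and 26.10]{SB}.
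\end{proof}

\section{Lower complexity bounds}
In this section $\psi=0$ and $f_i(x)=\phi_i(A_ix)$. A \emph{method with batch size $\tau$} proceeds in rounds. In round $t$, a set $S_t\subseteq\{1,\dots,N\}$ of size $\tau$ is drawn uniformly and independently of the past. For each $i\in S_t$, the method chooses a point of $\X$ and receives the value and the derivatives up to order $p$ of $f_i$ at that point. After $k$ rounds, that is, $k\tau/N$ epochs, it outputs $\hat x\in\X$. Its choices may be arbitrary measurable functions of the sets drawn so far, the answers from earlier rounds and a random seed.

This class contains SHOM with Taylor surrogates. For $\tau=N$ it contains every method that evaluates derivatives of $f$ on $\X$. In particular it contains WHOM with the Taylor model, which uses two rounds per iteration.

Our hard instance is a chain of the type used in \cite{ASS,Nes}, with its links shared among the terms as in \cite{ZCLZ} and hidden by a random rotation as in \cite{WS}. Such a chain is itself a linear model. With $K$ links, its constant $\Lambda$ is about $K$ times its Lipschitz constant, which accounts for the extra power of $k$.

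\begin{theorem}\label{th:lower}
Let $N,r\ge1$, $K=Nr$, $n\ge81NK^5$ and $\Lambda,R>0$, and let $\X$ be the ball of radius $R$ around $x_0=0$. Consider any method with batch size $\tau$ that makes $k$ rounds, where $k\tau/N\le K/4$. Then there is a linear model with $N$ convex losses and $r_i=r$, satisfying the bound on $\Lambda$ in \eqref{eq:H}, for which
\[
\mathbb E[f(\hat x)]-f^*\ge\frac{\Lambda R^{p+1}}{2\cdot8^{p+1}(p+1)!\;K^{3(p+1)/2}} .
\]
\end{theorem}

\begin{proof}
Let $u_1,\dots,u_K$ be a uniformly random orthonormal system in $\R^n$. Put $\alpha=R/\sqrt K$ and $\beta=\alpha/(2K)$. Write $s_0(x)=\alpha$ and $s_j(x)=\ip{u_j}{x}$ for $j\ge1$. Define the links and the terms by
\[
\varphi_j(x)=\frac{\Lambda}{r\,(p+1)!}\Big(\frac{s_{j-1}(x)-s_j(x)-\beta}2\Big)_+^{p+1},\qquad
f_i=\sum_{\substack{1\le j\le K\\ j\equiv i\ (\mathrm{mod}\ N)}}\varphi_j .
\]
Then $f_i(x)=\phi_i(A_ix)$, where the $r$ rows of $A_i$ are the corresponding vectors $a_j=(u_{j-1}-u_j)/2$, with $u_0=0$. The loss $\phi_i$ is convex and separable, and its $p$th derivative is $(\Lambda/r)$-Lipschitz. Let $P$ be the orthogonal projector onto the span of the $u_j$. We have
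\begin{equation}\label{eq:frame}
\sum_{j=1}^K\ip{a_j}{v}^2\le\|Pv\|^2\qquad\forall v\in\R^n .
\end{equation}
Hence $\|A_i\|\le1$ and $\|A_i\|_F^2\le r$, so the bound in \eqref{eq:H} holds. The point $x^*=\alpha\sum_ju_j$ has norm $R$, and $f(x^*)=f^*=0$. If $|s_K(x)|<\beta/2$, then
\[
\sum_{j=1}^K\big(s_{j-1}(x)-s_j(x)-\beta\big)=\frac\alpha2-s_K(x)\ge\frac\alpha4 ,
\]
and Jensen's inequality gives
\begin{equation}\label{eq:gap}
f(x)\ge\frac\Lambda{(p+1)!}\Big(\frac\alpha{8K}\Big)^{p+1}=\frac{\Lambda R^{p+1}}{8^{p+1}(p+1)!\;K^{3(p+1)/2}} .
\end{equation}

It remains to show that $|s_K(\hat x)|<\beta/2$ with probability at least $1/2$. Set $J_0=0$. Let $J_t=J_{t-1}+1$ if $S_t$ contains the index congruent to $J_{t-1}+1$ modulo $N$, and let $J_t=J_{t-1}$ otherwise. Then $\mathbb E[J_k]=k\tau/N\le K/4$, so $J_k<K$ with probability at least $3/4$. Condition on sets $S_t$ with this property and on the seed of the method.

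Consider a \emph{truncated run}, in which round $t$ is answered as if only the links $1,\dots,J_t$ were present. We regard the output as a point chosen in round $k+1$. A point $x$ chosen in round $t$ of this run depends only on $u_1,\dots,u_{J_{t-1}}$. Given these vectors, each $u_j$ with $j>J_{t-1}$ is uniform on the unit sphere of their orthogonal complement. Hence $\mathbb E[s_j(x)^2]\le R^2/(n-K)$, and by Markov's inequality
\[
\mathbb P\big(|s_j(x)|\ge\beta/2\big)\le\frac{16K^3}{n-K}.
\]
There are at most $NK/4+1$ points and $K$ indices. Thus, with probability at least $1-20NK^5/(n-K)\ge3/4$, every point $x$ of every round $t$ has $|s_j(x)|<\beta/2$ for all $j>J_{t-1}$.

On this event, the links $j\ge J_{t-1}+2$ vanish near all points of round $t$. The link $J_{t-1}+1$ is either included in the truncated answers or belongs to none of the queried terms. The truncated answers are therefore the true ones, and by induction on $t$ the two runs coincide. Since $J_k<K$, the output satisfies $|s_K(\hat x)|<\beta/2$.

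Hence \eqref{eq:gap} holds at $\hat x$ with probability at least $9/16$. As $f\ge0$, the claimed bound holds on average over the $u_j$, and therefore for some fixed choice of them.
\end{proof}

\noindent Taking $r=1$ and $\tau=N=4k$ gives the lower bound $c_p\Lambda R^{p+1}/k^{3(p+1)/2}$, which matches Theorem \ref{th:linear}. The theorem also shows that smaller batches cannot improve this rate uniformly in $N$, even if $k$ counts epochs. The same instance proves that Theorem \ref{th:main} is optimal for every profile.

\begin{corollary}\label{cor:profile}
Let $\Omega$ be a profile, let $k\ge1$, and let $\X$ be the ball of radius $R$ in dimension $n\ge81(4k)^6$. For every method that evaluates derivatives of $f$ up to order $p$ at $k$ points of $\X$, there is a convex $f$ whose Taylor model has an error seminorm with profile $\Omega$ and for which
\[
\mathbb E[f(\hat x)]-f^*\ge c_p\,\frac{(\Omega_kR)^{p+1}}{k^{(3p+1)/2}} .
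\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:lower} with $r=1$, $\tau=N=K=4k$ and $\Lambda=p!\,K(\Omega_K/\sqrt2)^{p+1}$. Since $\Omega_K\ge\Omega_k/2$, this gives the stated error. By \eqref{eq:frame}, the seminorm \eqref{eq:H} of the instance satisfies $H(v)\le\Omega_K\|Pv\|/\sqrt2$. If $\sum_{j\le m}v_jv_j^T\preceq I$, then $\sum_j\|Pv_j\|^2\le K$. Hence
\[
\omega_m\le\frac{\Omega_K}{\sqrt2}\,\min\big\{1,\sqrt{K/m}\big\}.
\]
For $m\le K$ this is at most $\Omega_m$. For $m>K$, choose $i$ with $2^{i-1}K<m\le2^iK$. Then $\Omega_m\ge2^{-i/2}\Omega_K\ge\Omega_K\sqrt{K/(2m)}\ge\omega_m$.
\end{proof}

\begin{remark}
For deterministic methods with $\tau=N$, both lower bounds also hold with $\X=\R^n$. In the truncated run, choose $u_t$ orthogonal to the earlier $u_j$ and to all points of rounds $1,\dots,t$. Then choose the remaining $u_j$ orthogonal also to the output. The rest of the proof is unchanged. Our lower bounds do not cover methods that read the matrices $A_i$ directly, or randomized methods whose query points move arbitrarily far away as the dimension grows. \qed
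\end{remark}

\begin{remark}
Theorem 5.1 of \cite{LN} states a rate $\mathcal O(k^{-p})$ for SHOM with $\tau=1$, with a constant independent of $N$. We do not compare with that bound, because some dependence on $N$ is needed there. For $p=n=1$, take $f_i(y)=\frac12(y-1)^2$, the surrogates $f_i(y)+\frac12(y-w)^2$ and $x_0=0$. Then $x_{k+1}$ is the midpoint of $1$ and the mean of the $N$ stored points. These points lie in $[0,1]$, and at most $k$ of them are nonzero. Hence $f(x_k)-f^*\ge1/32$ for all $k\le N/2$, whereas the stated bound is $2/k$. \qed
\end{remark}

\section{Implementation details for WHOM}
With the Taylor model, an iteration evaluates the derivatives of $F$ up to order $p$ at $w$, and the value and gradient of $F$ at $y$. After $k$ iterations, $B^{-1}$ is a multiple of the identity minus a matrix of rank at most $2k$. For $p=2$, $\psi=0$ and $\X=\R^n$, problem \eqref{eq:sub} is the usual cubic Newton subproblem in the norm $\|\cdot\|_B$, and it can be solved as in \cite{NP}. For $p\ge3$ the Taylor subproblem may be nonconvex, but a stationary point suffices. If the losses are convex and the data are available, Example \ref{ex:convex} makes every subproblem convex.

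The center problem does not involve $f$, and its size is governed by the number $\nu\le k$ of cuts. Indeed, \eqref{eq:john} can be rewritten as
\[
\bar Q^{-1}=I+\sum_jc_j\,\frac{\xi_j\xi_j^T}{\|\xi_j\|_{\bar Q}^2},
\]
so $\bar Q$ is the identity on the orthogonal complement of the span of the $\xi_j$. If $\X$ is $\R^n$ or a ball around $x_0$, then $\bar z-x_0$ lies in that span as well. After orthogonalizing the $\xi_j$, problem \eqref{eq:center} becomes a convex program in one vector and one symmetric matrix of dimension at most $\nu$, whatever the values of $n$ and $N$. Our analysis assumes that both auxiliary problems are solved exactly. We have not optimized the constants or tested the algorithm numerically.

\section{Conclusions}
We have shown that the optimal dimension-free rate of derivative-based methods of order $p$ on convex linear models is $\Lambda R^{p+1}/k^{3(p+1)/2}$, one power of $k$ faster than on general convex functions. More generally, the widths of the approximation error determine the optimal rate up to a factor depending only on $p$, and one algorithm attains this rate without knowing them. It remains open whether a cheaper center gives the same rate, and whether the form of a linear model also lowers the complexity of finding stationary points of nonconvex problems.

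\end{document}
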